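\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{{\bf Remark}}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\mle}{\hat\beta_{\textnormal{\tiny MLE}}}
\allowdisplaybreaks

\begin{document}
\title{Self-Consistent Subsampling for Logistic Regression:\\ Risk Bounds at Every Subsample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal subsampling for logistic regression selects observations according to their absolute residuals. Its optimality is asymptotic. At a given subsample size the estimator may fail to exist, its mean squared error is undefined, and the probabilities depend on the estimate being sought. We let the subsample vary with the trial value of the parameter and look for a value that agrees with its own subsample. This is a convex problem with an exact finite-sample theory. Let $d$ be the number of covariates and $r>0$ the nominal subsample size. For every data set that has a maximum likelihood estimate, the new estimator exists, rests on at most $r+d$ points on average, and has expected exponential loss at most $1+d/r$ times the full data minimum. For data drawn from a logistic model, it is exactly unbiased, and its standardized mean squared error is at most $8d/r$. This holds for all $r$, $d$ and parameter values, and needs no pilot estimate. The bound is twice the asymptotic value for the efficient estimator with oracle probabilities, and for sub-Gaussian covariates the factor two disappears as $r/d\to\infty$. We also find the exact conditional distribution of the estimator and give a two-step algorithm that computes it.
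\end{abstract}

\section{Introduction}\label{sec:intro}

When a data set is too large to analyze, one may fit the model to a well chosen part of it. The theory that guides the choice assumes that this part is itself very large. Two examples show what can happen when it is not.

\begin{example}\label{ex:1}{\it Many categories}.
A census file records a binary outcome and a factor with $1{,}000$ equally frequent levels. Suppose that the outcome has probability $1/2$ at each level. An optimal subsample of about $10{,}000$ records almost always contains a level at which one of the two outcomes is missing. The probability that it yields a finite estimate is of order $10^{-6}$.
\end{example}

\begin{example}\label{ex:2}{\it Continuous measurements}.
A detector reports $d$ continuous features of each event. An optimal subsample of $2d$ events is linearly separable with probability $1/2$. The probability of separation is positive at every subsample size, so the mean squared error (MSE) that the design is meant to minimize is never defined.
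\end{example}

Both examples concern the logistic model
\begin{equation}\label{eq:model}
P(y=1\mid x)=p(x;\beta)=\frac{\exp(x^T\beta)}{1+\exp(x^T\beta)},\qquad x\in\R^d,\quad y\in\{0,1\}.
\end{equation}
We write $s=2y-1$ and $w(x;b)=p(x;b)\{1-p(x;b)\}$, where $b$ is a trial value of $\beta$. The maximum likelihood estimator (MLE) from all $n$ observations is $\mle$.

Wang, Zhu and Ma (2018) showed that the asymptotic MSE of a weighted subsample estimator is minimized by probabilities proportional to $|y-p(x;\mle)|\,g(x)$, where $g$ is a norm. Their method, OSMAC, replaces $\mle$ by a pilot estimate. They pointed out that the moments of their estimator are undefined, and argued that the residual factor makes separation less likely. The same factor appears in the local case-control sampling of Fithian and Hastie (2014). Later work improved the estimator (Wang, 2019; Wang and Kim, 2022), treated other models and criteria (Ai et al., 2021; Imberg et al., 2023), and added stratification (Wang, Wang and Hu, 2026). These results are asymptotic.

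Finite-sample results carry restrictions. Small coresets for the logistic loss do not exist in general, and the known constructions depend on a complexity measure that is unbounded over data sets (Munteanu et al., 2018; Mai et al., 2021). Risk bounds for the MLE require a regular design and a sample size above a threshold that grows with the signal (Chardon et al., 2024). The MLE is also biased when the sample size is proportional to $d$ (Sur and Cand\`es, 2019). Least squares is better served. There, volume sampling gives unbiased estimators with explicit risk bounds from as few as $d$ points (Derezi\'nski and Warmuth, 2018; Derezi\'nski et al., 2022). That theory rests on determinant identities for the closed-form solution, which logistic regression lacks.

We obtain a theory of this kind for logistic regression by drawing the subsample at the estimate itself. There are two main contributions.
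\begin{enumerate}
\item {\it Exact theory at every subsample size}. For any data set with an MLE, the expected exponential loss of the estimator exceeds its expected fitted loss by exactly $d$. This gives a relative error of at most $d/r$, with no logarithm and no constant depending on the data. Under model \eqref{eq:model} the estimator is exactly unbiased, and its standardized MSE is at most twice the efficient asymptotic value for all $r$ and $d$.
\item {\it A two-step algorithm with a certificate}. The estimator is computed from a slightly enlarged OSMAC subsample, and one more pass checks that the answer is exact. A poor pilot can increase the work, but the risk bounds remain valid. In the regime studied by Wang, Zhu and Ma, the estimator approximates $\mle$ at least as efficiently as OSMAC.
\end{enumerate}

Several ingredients are known. Coupling subsamples through common random numbers goes back to Brewer et al.\ (1972). Our Poisson representation is that of the Gumbel process (Maddison et al., 2014). The exponential loss is known to identify $\beta$ (Friedman et al., 2000). Fithian and Hastie observed that residual sampling at the true parameter turns the responses into fair coins. The leave-one-out count in our proof is of the type used by Efron (1965), G\"artner and Welzl (2001) and Campi and Garatti (2008). The sum over bases follows the derivation of the density of regression quantiles by Koenker and Bassett (1978).

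Section~\ref{sec:general} defines the estimator and gives its properties for arbitrary data. Section~\ref{sec:optimal} treats the logistic model, and Section~\ref{sec:two} treats computation. Section~\ref{sec:examples} returns to the examples, and Section~\ref{sec:discussion} states what remains open. All proofs are in the Supplementary Material.

\section{General Subsampling Algorithm and its Exact Properties}\label{sec:general}

Let $Q$ be the distribution from which pairs $(x,y)$ are drawn. For inference conditional on the full data, $Q$ is the empirical distribution. For an unlimited supply of observations, $Q$ is the population. No model is assumed in this section.

Fix a function $k(x)\ge0$, which may be constant, and define
\begin{equation}\label{eq:Z}
\Lambda(b;x,y)=k(x)\exp(-s\,x^Tb/2),\qquad Z(b)=\E_Q\,\Lambda(b;x,y).
\end{equation}
Thus $Z$ is a weighted exponential loss. Algorithm~\ref{alg:1} uses $\Lambda$ as a sampling intensity.

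\begin{algorithm}
\caption{Self-consistent subsampling}\label{alg:1}
\begin{itemize}
\item \textbf{Sampling:} Let $(x_j^*,y_j^*)$, $j=1,2,\ldots$, be independent draws from $Q$. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of an independent Poisson process of rate one. Say that draw $j$ is \emph{kept at $b$} if $\Gamma_j\le\Lambda(b;x_j^*,y_j^*)$.
\item \textbf{Estimation:} Let $\tb$ minimize the convex function
\begin{equation}\label{eq:F}
F(b)=\sum_{j\ge1}\Big\{\log\frac{k(x_j^*)}{\Gamma_j}-\frac{s_j^*x_j^{*T}b}{2}\Big\}_+ .
\end{equation}
Among the minimizers, take the lexicographically first or last according to a fair coin. The \emph{subsample} consists of the $N$ draws kept at $\tb$.
\end{itemize}
\end{algorithm}

The number of draws kept at a fixed $b$ is Poisson with mean $Z(b)$, and only these draws contribute to $F(b)$. Where $F$ is differentiable, its gradient is $-\frac12\sum s_j^*x_j^*$, summed over the kept draws. The algorithm therefore seeks a value $b$ whose own subsample has equal covariate totals for the two responses. At such a value, a local case-control fit would make no correction to $b$. This is the sense in which $\tb$ is self-consistent.

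\begin{assumption}\label{as:1}
$Z(b)<\infty$ for every $b\in\R^d$.
\end{assumption}
\begin{assumption}\label{as:2}
$Q\{k(x)>0,\ s\,x^Tu<0\}>0$ for every $u\ne0$.
\end{assumption}

For a finite data set and positive $k$, Assumption~\ref{as:1} is automatic. Assumption~\ref{as:2} then says exactly that the full data MLE exists and is unique (Silvapulle, 1981). Under the two assumptions, $Z$ has a unique minimizer $b_*$. We call
\[
r=Z(b_*)=\min_b Z(b)
\]
the nominal subsample size. It can be given any positive value by rescaling $k$.

\begin{theorem}\label{thm:1}
Under Assumptions~\ref{as:1} and \ref{as:2}, $\tb$ exists with probability one and has finite moments of all orders. Moreover,
\begin{equation}\label{eq:identity}
\E N=\E Z(\tb)=\E F(\tb)+d,
\end{equation}
and consequently
\begin{equation}\label{eq:main}
\E Z(\tb)\le r+d=\Big(1+\frac dr\Big)\min_bZ(b).
\end{equation}
For every $t>0$,
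\begin{equation}\label{eq:tail}
P\Big\{Z(\tb)^{1/2}>(r+d)^{1/2}+2t^{1/2}\Big\}\le e^{-t}.
\end{equation}
\end{theorem}

Since $\E F(b)=Z(b)$ for fixed $b$, identity \eqref{eq:identity} says that the optimism of the fitted loss equals the number of parameters. Such a statement is usually a large-sample approximation. Here it is exact, whatever the leverages, the imbalance or the closeness of the data to separation. The identity also gives $\E Z(\tb)\ge d$. Letting $r\to0$ shows that the coefficient of $d$ in \eqref{eq:main} cannot be lowered.

The estimator exists because the subsample responds to the fit. As $b$ moves in a direction that separates the current subsample, the intensity of the observations that contradict this direction grows until some of them are kept.

The distribution of $\tb$ can also be described exactly. Let $G$ be the sum of $s_j^*x_j^*/2$ over the subsample.

\begin{theorem}\label{thm:2}
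Under Assumptions~\ref{as:1} and \ref{as:2}, given the vectors $s_j^*x_j^*$ in the subsample, regarded as an unordered list, $\tb$ has density proportional to
\begin{equation}\label{eq:density}
\exp\{-Z(b)-G^Tb\}.
\end{equation}
With probability one, exactly $d$ draws satisfy $\Gamma_j=\Lambda(\tb;x_j^*,y_j^*)$, and $G$ is a combination of their vectors $s_j^*x_j^*/2$ with coefficients in $[0,1]$.
\end{theorem}

\begin{remark}
The function $Z$ grows in proportion to $r$, while $G$ involves only $d$ observations. For large $r$, the density \eqref{eq:density} is therefore close to a normal density with mean $b_*$ and covariance $\{\nabla^2Z(b_*)\}^{-1}$. Theorems~\ref{thm:4} and \ref{thm:6} make this precise.
\end{remark}

\section{Optimal Subsampling Strategies}\label{sec:optimal}

The OSMAC probabilities correspond to a particular choice of $k$. Given a value $b_0$, a function $g\ge0$ and a constant $\kappa>0$, let $k(x)=\kappa\,g(x)\,w(x;b_0)^{1/2}$. Then
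\begin{equation}\label{eq:osmac}
\Lambda(b;x,y)=\kappa\,g(x)\,|y-p(x;b_0)|\,\exp\{-s\,x^T(b-b_0)/2\}.
\end{equation}
The draws kept at $b_0$ form an OSMAC subsample with pilot $b_0$ and a Poisson number of points.

Suppose that $Q$ is the empirical distribution, $g=1$ and $b_0=\mle$. The score equation then gives $b_*=\mle$, so Theorem~\ref{thm:1} bounds the error in approximating the MLE. This choice needs the answer in advance. We now show that under model \eqref{eq:model} every choice of $k$ has the correct target.

\subsection{Bias and MSE at every subsample size}

In the rest of this section, $Q$ is the population and satisfies \eqref{eq:model}. Let $\nu$ be the probability distribution with density proportional to $k(x)w(x;\beta)^{1/2}$ relative to the distribution of $x$. It is the distribution of the covariates kept at $\beta$. Put
\[
\Sigma=\E_\nu(xx^T),\qquad \|u\|_\Sigma^2=u^T\Sigma u .
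\]
Let $R(b)$ be the expected negative log-likelihood of a new observation at $b$, minus its value at $\beta$.

\begin{theorem}\label{thm:3}
Suppose that model \eqref{eq:model} and Assumption~\ref{as:1} hold and that $\Sigma$ is positive definite. Then Assumption~\ref{as:2} holds, $b_*=\beta$, and $r=2\E\{k(x)w(x;\beta)^{1/2}\}$. The distribution of $\tb-\beta$ is symmetric about zero and depends only on $r$ and $\nu$. For all $r>0$ and $d\ge1$,
\begin{equation}\label{eq:mse}
\E\tb=\beta,\qquad \E\|\tb-\beta\|_\Sigma^2\le\frac{8d}{r}.
\end{equation}
If $k$ is constant, then $\E N\le k+d$ and $\E R(\tb)\le 2d/k$.
\end{theorem}

The last statement involves no pilot and no unknown constant. For constant $k$, Assumption~\ref{as:1} holds when $x$ has a finite moment generating function, as assumed by Wang, Zhu and Ma (2018). For heavier tails it holds once $k$ decays fast enough. The bounds do not depend on the size of these moments.

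To interpret \eqref{eq:mse}, consider a subsample selected independently with known probabilities. Given its covariates, it follows a logistic model with offsets, so each point carries information at most $xx^T/4$. For $r$ points with covariates from $\nu$, the inverse of the expected information is therefore at least
\[
V=\frac4r\,\Sigma^{-1},\qquad\text{and}\qquad \mathrm{tr}(\Sigma V)=\frac{4d}{r}.
\]
With the oracle choice $b_0=\beta$ in \eqref{eq:osmac}, $V$ is the asymptotic covariance of the efficient estimator of Wang (2019). He showed that it is no larger than that of OSMAC with the same $g$. Theorem~\ref{thm:3} says that twice this asymptotic value is a valid bound at every subsample size.

\subsection{The sharp constant}

The factor two is needed only when $r$ is not large compared with $d$.

\begin{assumption}\label{as:3}
There is an $L\ge1$ with $\E_\nu\cosh(x^Tu)\le\exp(L^2\|u\|_\Sigma^2/2)$ for all $u\in\R^d$.
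\end{assumption}

This is the usual sub-Gaussian condition. It restricts one-dimensional projections only.

\begin{theorem}\label{thm:4}
Suppose that the conditions of Theorem~\ref{thm:3} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:3},
\[
\E\|\tb-\beta\|_\Sigma^2\le\frac{4d}{r}\Big\{1+26L^2\Big(\frac dr\Big)^{1/2}\Big\}.
\]
\item[(ii)] If $x^T\Sigma^{-1}x\le B^2$ with $\nu$-probability one, then, in the Loewner order,
\[
\mathrm{Var}(\tb)\le\Big(1+\frac{d^2B^2}{r}\Big)V .
\]
\end{enumerate}
\end{theorem}

Part (i) reaches the efficient constant as soon as $r/d\to\infty$. Part (ii) needs a larger $r$, but it covers every contrast and every quadratic loss. In particular, it bounds the actual MSE under the $A$-optimality criterion.

\section{Two-Step Algorithm}\label{sec:two}

Algorithm~\ref{alg:1} refers to an infinite sequence of draws, but any finite set of draws that contains the subsample gives the same answer. Algorithm~\ref{alg:2} uses a pilot to find such a set.

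\begin{algorithm}
\caption{Two-step algorithm}\label{alg:2}
\begin{itemize}
\item \textbf{Step 1:} Obtain a pilot estimate $b_0$. Define $\Lambda$ by \eqref{eq:osmac}, with $\kappa$ chosen so that $Z(b_0)$ equals a desired size $r_1$. Choose an enlargement factor $\lambda\ge1$.
\item \textbf{Step 2:} Collect the \emph{candidates}, the draws with $\Gamma_j\le\lambda\Lambda(b_0;x_j^*,y_j^*)$. Apply the Estimation step of Algorithm~\ref{alg:1} to the candidates alone, and call the result $\breve\beta$. If $\breve\beta$ exists and no other draw is kept at $\breve\beta$, return it. Otherwise double $\lambda$ and repeat this step with the same draws and the same coin.
\end{itemize}
\end{algorithm}

For a stored data set, the number of candidate copies of observation $i$ is Poisson with mean $\lambda\Lambda(b_0;x_i,y_i)/n$. Their times $\Gamma$ are uniform between $0$ and $\lambda\Lambda(b_0;x_i,y_i)$. Collecting the candidates and checking the answer each take one pass and $O(nd)$ time, as does the sampling step of OSMAC. The minimization is a linear program built from $\lambda r_1$ points on average. Note that $r\le r_1$.

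\subsection{Exact and asymptotic properties}

In the next theorem the pilot is held fixed, and $\breve\beta_1$ is the result of the first execution of Step~2. Nonexistence of $\breve\beta_1$ counts as $\breve\beta_1\ne\tb$.

\begin{theorem}\label{thm:5}
Under Assumptions~\ref{as:1} and \ref{as:2}, Algorithm~\ref{alg:2} stops with probability one and returns $\tb$. For $t>0$, let $D_t=d+4\{(r+d)t\}^{1/2}+4t$. For every $q\ge1$,
\begin{equation}\label{eq:screen}
P(\breve\beta_1\ne\tb)\le e^{-t}+\lambda^{1-q}\sup_{b:\,Z(b)\le r+D_t}Z\{b_0+q(b-b_0)\}.
\end{equation}
Suppose also that the conditions of Theorem~\ref{thm:3} and Assumption~\ref{as:3} hold and that $r\ge1$. Put $\sigma^2=L^2\max(\|b_0-\beta\|_\Sigma^2,\ 8D_t/r)$. Then $P(\breve\beta_1\ne\tb)\le2e^{-t}$ whenever
\[
\log\lambda\ge2\sigma^2+\sigma\{2(t+\log r)\}^{1/2}.
\]
\end{theorem}

Take $t=\log r$, and let $r\to\infty$ with $L$ bounded. If $r\ge d$ and the pilot error is merely bounded, then $\lambda=r^{o(1)}$ suffices, in any dimension. If $\sigma^2\log r\to0$, one may let $\lambda\to1$.

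\begin{remark}
Theorem~\ref{thm:5} also connects Section~\ref{sec:optimal} to a finite sample. Use $n$ independent observations, separate from those of the pilot, as the first $n$ draws. If $g\le1$, every candidate has $\Gamma_j\le\lambda\kappa$. If $n\ge2\lambda\kappa$, all candidates are therefore among the first $n$ draws, except with probability $P(\Gamma_{n+1}\le n/2)\le e^{-n/6}$. The estimator computed from the finite sample then equals the estimator of Theorem~\ref{thm:3} outside an event of probability $2e^{-t}+e^{-n/6}$.
\end{remark}

Finally, we consider the asymptotic regime of Wang, Zhu and Ma (2018).

\begin{theorem}\label{thm:6}
Let $d$ be fixed and let $Q$ be the empirical distribution of $n$ independent observations from model \eqref{eq:model}. Suppose that $\E(xx^T)$ is positive definite and $\E\exp(u^Tx)<\infty$ for all $u$. Let $g=1$, or let $g(x)=\|Ax\|$ for a fixed nonsingular $A$. If $b_0\to\beta$ in probability, $r_1\to\infty$ and $r_1/n\to0$, then $r/r_1\to1$ in probability. Conditionally on the data and the pilot, in probability,
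\[
r^{1/2}(\tb-\mle)\longrightarrow N(0,4\Sigma_g^{-1}),\qquad
\Sigma_g=\frac{\E\{g(x)w(x;\beta)xx^T\}}{\E\{g(x)w(x;\beta)\}},
\]
in distribution.
\end{theorem}

Thus the finite-sample guarantees cost nothing in first-order efficiency.

\subsection{Standard errors and confidence intervals}

Wang, Zhu and Ma found that their variance formula is too small for rare events. Because $\tb$ has moments, replication can be used in its place. Run the algorithm $m\ge2$ times with the same $k$ and independent draws. The sample covariance of the results is unbiased for $\mathrm{Var}(\tb)$.

In the setting of Theorem~\ref{thm:3}, the average of the results is unbiased and has standardized MSE at most $8d/(mr)$. For $c\ne0$, each value of $c^T\tb$ has a continuous distribution symmetric about $c^T\beta$. The interval from the smallest to the largest value therefore covers $c^T\beta$ with probability exactly $1-2^{1-m}$, at any event rate. This construction is due to Hartigan (1969); see also Kuchibhotla et al.\ (2024).

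\section{Examples}\label{sec:examples}

The values in this section are calculated, not simulated. The draws come from the population, and OSMAC is given the true parameter.

\subsection{Many categories}
Let $x$ be uniform on the $d$ coordinate vectors, let $\beta=0$, and put $u=r/d$. The optimal probabilities are uniform. With a Poisson number of draws of mean $r$, the OSMAC estimator exists with probability $(1-e^{-u/2})^{2d}$, so it needs $r$ of order $d\log d$. For $d=1{,}000$ and $u=10$ the probability is below $2\times10^{-6}$. In the same setting, Theorem~\ref{thm:3} gives unbiased estimates with MSE at most $0.8$ per coefficient, from a subsample of expected size at most $11{,}000$. The candidates must still include both outcomes at every level, so they are more numerous than the subsample.

Here the excess loss has a closed form, derived in Section~\ref{sec:bessel}. In terms of the modified Bessel functions evaluated at $u$,
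\begin{equation}\label{eq:bessel}
\frac{\E Z(\tb)-r}{d}=u^2(I_0K_0+I_1K_1)+uI_0K_1-u .
\end{equation}
This tends to $1$ as $u\to0$, which is the bound of Theorem~\ref{thm:1}. It tends to $1/2$ as $u\to\infty$, which corresponds to the efficient constant.

\subsection{Continuous measurements}
Let $x$ have a density. In an OSMAC subsample of size $m$, the vectors $s_j^*x_j^*$ are independent and symmetric about zero. By Wendel (1962), the subsample is separable with probability
\[
2^{1-m}\sum_{j=0}^{d-1}\binom{m-1}{j}.
\]
This is $1/2$ at $m=2d$ and is positive for every $m$. By contrast, Algorithm~\ref{alg:1} with $r=d$ keeps at most $2d$ points on average. It always returns an estimate, the estimate is unbiased, and $\E\|\tb-\beta\|_\Sigma^2\le8$.

\section{Discussion}\label{sec:discussion}

Letting the subsample depend on the parameter removes the problem of existence and makes the pilot unnecessary for validity. It also replaces the asymptotic MSE by a bound on the actual MSE. Three questions remain.
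\begin{enumerate}
\item For arbitrary data, Theorem~\ref{thm:1} concerns the exponential loss. If the model is wrong, its minimizer need not be close to the MLE. We do not know an identity like \eqref{eq:identity} for the logistic loss itself.
\item The risk bounds hold for every data set, but Theorem~\ref{thm:5} bounds the number of candidates usefully only when $Z$ grows moderately. On unfavorable data, Algorithm~\ref{alg:2} may examine many more than $r+d$ points.
\item When $r$ is of order $d$, we control the standardized MSE, which is an average over directions. It would be useful to obtain the bound of Theorem~\ref{thm:4}(ii) for each contrast in this range, possibly with a different rule for ties.
\end{enumerate}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ai, M., Yu, J., Zhang, H. and Wang, H. (2021). Optimal subsampling algorithms for big data regressions. \emph{Statist. Sinica} 31, 749--772.

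Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.

Brewer, K. R. W., Early, L. J. and Joyce, S. F. (1972). Selecting several samples from a single population. \emph{Austral. J. Statist.} 14, 231--239.

Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19, 1211--1230.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Derezi\'nski, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.} 19.

Derezi\'nski, M., Warmuth, M. K. and Hsu, D. (2022). Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.} 23.

Efron, B. (1965). The convex hull of a random set of points. \emph{Biometrika} 52, 331--343.

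Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42, 1693--1724.

Friedman, J., Hastie, T. and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. \emph{Ann. Statist.} 28, 337--407.

G\"artner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 569--590.

Hartigan, J. A. (1969). Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64, 1303--1317.

Imberg, H., Axelson-Fisk, M. and Jonasson, J. (2023). Optimal subsampling designs. arXiv:2304.03019.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Statist. Soc. B} 86, 586--622.

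Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Maddison, C. J., Tarlow, D. and Minka, T. (2014). A$^*$ sampling. \emph{NeurIPS} 27.

Mai, T., Musco, C. and Rao, A. B. (2021). Coresets for classification -- simplified and strengthened. \emph{NeurIPS} 34.

Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018). On coresets for logistic regression. \emph{NeurIPS} 31.

Silvapulle, M. J. (1981). On the existence of maximum likelihood estimators for the binomial response models. \emph{J. R. Statist. Soc. B} 43, 310--313.

Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116, 14516--14525.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, D., Wang, H. and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

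Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. \emph{J. Mach. Learn. Res.} 20.

Wang, H. and Kim, J. K. (2022). Maximum sampled conditional likelihood for informative subsampling. \emph{J. Mach. Learn. Res.} 23.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Amer. Statist. Assoc.} 113, 829--844.

Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.
\par}

\newpage
\begin{center}
{\Large Supplementary Material}
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs}

Draws with $k(x_j^*)=0$ are never kept, and we discard them. For the others put $a_j=s_j^*x_j^*/2$ and $\tau_j=\log\{k(x_j^*)/\Gamma_j\}$. Define a finite measure on $\R^d$ by
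\[
\mu(C)=\E_Q\{k(x)\,I(sx/2\in C)\}.
\]
The points $(a_j,\tau_j)$ form a Poisson process $\Pi$ with intensity $\mu(da)\,e^{-\tau}d\tau$, and
\[
F(b)=\sum_j(\tau_j-a_j^Tb)_+,\qquad Z(b)=\int e^{-a^Tb}\mu(da).
\]
Draw $j$ is kept at $b$ when $\tau_j\ge a_j^Tb$. For fixed $b$, the kept vectors $a_j$ form a Poisson process with intensity $e^{-a^Tb}\mu(da)$. Their excesses $\tau_j-a_j^Tb$ are independent standard exponential variables, independent of the vectors.

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Pi$ with $\sigma$-finite intensity $\pi$ and a measurable $f\ge0$,
\[
\E\sum f(\omega_1,\ldots,\omega_m,\Pi)=\int\E f(\omega_1,\ldots,\omega_m,\Pi\cup\{\omega_1,\ldots,\omega_m\})\,\pi^m(d\omega),
\]
where the sum is over ordered $m$-tuples of distinct points of $\Pi$.

Except in the proof of symmetry, we condition on the coin. For a convex function $H$, say that $b'$ \emph{beats} $b$ if $H(b')<H(b)$, or if $H(b')=H(b)$ and $b'$ precedes $b$ in the order chosen by the coin. The \emph{selected point} of $H$ is the point that no other point beats. There is at most one. If $b'$ beats $b$, then by convexity so does every point of the segment $(b,b']$. Hence selection is local:
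\begin{equation}\label{eq:local}
\begin{minipage}{0.85\textwidth}
If two convex functions differ by a constant near $b$, then $b$ is the selected point of both or of neither.
\end{minipage}
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}

Two lemmas are needed, both under Assumptions~\ref{as:1} and \ref{as:2}. The second also yields Theorem~\ref{thm:2}.

\begin{lemma}\label{lem:1}
There is a $c>0$ with $Z(b)\ge ce^{c\|b\|}$ for all $b$, and $Z$ has a unique minimizer. With probability one:
\begin{enumerate}
\item[(i)] for each bounded set, only finitely many draws are kept at some point of the set;
\item[(ii)] $F$ has a selected point $\tb$;
\item[(iii)] exactly $d$ draws have $\tau_j=a_j^T\tb$, and their vectors $a_j$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
There is a $c>0$ with $\mu\{a^Tu<-c\}\ge c$ for all unit vectors $u$. Otherwise there would be unit vectors $u_m\to u$ and numbers $c_m\to0$ with $\mu\{a^Tu_m<-c_m\}\to0$. Fatou's lemma would then give $\mu\{a^Tu<0\}=0$, contrary to Assumption~\ref{as:2}. The lower bound on $Z$ follows. The same assumption makes $Z$ strictly convex, so its minimizer is unique.

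A draw kept somewhere in the ball $\|b\|\le\rho$ has $\tau_j\ge-\rho\|a_j\|$. The expected number of such draws is $\int e^{\rho\|a\|}\mu(da)$. This is at most the sum of $Z(\pm\rho d^{1/2}e_i)$ over both signs and all coordinate vectors $e_i$, and so is finite. This proves (i), and shows that $F$ is finite and convex.

With probability one the $a_j$ are dense in the support of $\mu$. So for every $u\ne0$ some $a_j$ has $a_j^Tu<0$, and $F$ tends to infinity along every ray. A finite convex function with this property has a nonempty compact set of minimizers. This proves (ii).

Any $d+1$ of the vectors $a_j$ satisfy a nontrivial relation $\sum c_ja_j=0$. If their hyperplanes $\{b:\tau_j=a_j^Tb\}$ had a common point, then $\sum c_j\tau_j=0$. Given the vectors, this has probability zero, because the $\Gamma_j$ concerned have a joint density. Thus at most $d$ hyperplanes pass through any point. Suppose that the normals of those through $\tb$ did not span $\R^d$. Then $F$ would be affine near $\tb$ along some line, and hence constant there, since $\tb$ is a minimizer. A nearby point of that line would beat $\tb$. This proves (iii).
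\end{proof}

For $m\ge d$, let $\chi(a_1,\ldots,a_m)=1$ if the origin is the selected point of
\begin{equation}\label{eq:cone}
u\longmapsto\sum_{j\le d}(-a_j^Tu)_+-\sum_{j>d}a_j^Tu,
\end{equation}
and let $\chi=0$ otherwise. Put
\[
J(a_1,\ldots,a_m)=\frac{\chi(a_1,\ldots,a_m)\,|\det(a_1,\ldots,a_d)|}{d!\,(m-d)!}.
\]
Let $\mathcal A$ be the unordered list of the vectors $a_j$ in the subsample. Let $W_j$ be a sum of $j$ independent standard exponential variables, with $W_0=0$.

\begin{lemma}\label{lem:2}
For every measurable $f\ge0$,
\begin{align}
\E f\{\tb,\mathcal A,F(\tb)\}
=\sum_{m\ge d}\int\!\!\int &J(a_1,\ldots,a_m)\;\E f(b,\{a_1,\ldots,a_m\},W_{m-d})\notag\\
&\times\exp\Big\{-Z(b)-\sum_{j\le m}a_j^Tb\Big\}\,db\,\mu^m(da).\label{eq:law}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:1}, exactly $d!$ ordered $d$-tuples of points of $\Pi$ have independent vectors and hyperplanes that meet at the selected point. Write $f$ as the average over these tuples and apply the Mecke formula. For linearly independent $a_1,\ldots,a_d$, change variables from $(\tau_1,\ldots,\tau_d)$ to the intersection point $b$, defined by $\tau_j=a_j^Tb$. The intensity of the tuple becomes
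\[
|\det(a_1,\ldots,a_d)|\exp\Big(-\sum_{j\le d}a_j^Tb\Big)\,db\,\mu^d(da).
\]
Now fix $b$ and consider the remaining process $\Pi$. With probability one none of its hyperplanes passes through $b$. Its vectors kept at $b$, listed in random order as $a_{d+1},\ldots,a_m$, have the law
\[
\frac{e^{-Z(b)}}{(m-d)!}\prod_{j=d+1}^m e^{-a_j^Tb}\mu(da_j),\qquad m\ge d.
\]
For small $u$, the objective function of the enlarged process at $b+u$ equals its value at $b$ plus \eqref{eq:cone}. By \eqref{eq:local}, $b$ is selected exactly when $\chi=1$. This event does not involve the $m-d$ excesses, whose sum is the value of the objective at $b$. That sum is therefore distributed as $W_{m-d}$. Multiplying the factors gives \eqref{eq:law}.
\end{proof}

We now prove the theorem. By Lemma~\ref{lem:2}, given $\tb$ and $\mathcal A$, the variable $F(\tb)$ is distributed as $W_{N-d}$. Hence $\E F(\tb)=\E N-d$.

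Next, let $\tb^\omega$ be the selected point after a point $\omega=(a,\tau)$ is added to $\Pi$. Suppose that $\tau<a^Tb$ for $b=\tb$ or for $b=\tb^\omega$. Then the two objective functions agree near $b$, and \eqref{eq:local} gives $\tb=\tb^\omega$. Thus $\omega$ is kept at $\tb^\omega$ if and only if it is kept at $\tb$. By the Mecke formula,
\[
\E N=\E\int\!\!\int I(\tau\ge a^T\tb)\,e^{-\tau}d\tau\,\mu(da)=\E Z(\tb).
\]
This proves \eqref{eq:identity}. Since $\E F(\tb)\le\E F(b_*)=r$, we obtain \eqref{eq:main}. By Lemma~\ref{lem:1}, $\E e^{c\|\tb\|}\le(r+d)/c$, so all moments are finite.

For the tail bound, let $0<\theta<1/2$. Apply \eqref{eq:law} with $f=1$ to the measure $(1-\theta)\mu$, and note that $J$ does not depend on $\mu$. Comparing the result with \eqref{eq:law} for $\mu$ gives
\[
\E\big\{(1-\theta)^Ne^{\theta Z(\tb)}\big\}=1 .
\]
Put $\phi=\theta/(1-\theta)$, so that $\E e^{-\phi W_j}=(1-\theta)^j$. Then
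\[
\E\exp\{\theta Z(\tb)-\phi F(\tb)\}=(1-\theta)^{-d}\le\exp\{d\theta/(1-2\theta)\}.
\]
The variable $F(b_*)$ is a sum of a Poisson number, with mean $r$, of standard exponential variables. Hence
\[
\E e^{\phi F(\tb)}\le\E e^{\phi F(b_*)}=\exp\{r\phi/(1-\phi)\}=\exp\{r\theta/(1-2\theta)\}.
\]
With $v=\theta/2$, the Cauchy--Schwarz inequality gives
\[
\E e^{vZ(\tb)}\le\exp\{(r+d)v/(1-4v)\},\qquad 0<v<1/4 .
\]
For $z>r+d$, choose $1-4v=\{(r+d)/z\}^{1/2}$. Markov's inequality yields
\[
P\{Z(\tb)>z\}\le\exp\big[-\{z^{1/2}-(r+d)^{1/2}\}^2/4\big],
\]
which is \eqref{eq:tail}.\qed

\subsection{Proof of Theorem \ref{thm:2}}

In \eqref{eq:law}, the joint density depends on $b$ only through $\exp\{-Z(b)-G^Tb\}$. This function is integrable for every $G$ by Lemma~\ref{lem:1}, which proves \eqref{eq:density}.

Let $\mathcal I$ be the set of the $d$ draws in Lemma~\ref{lem:1}(iii). Since zero is a subgradient of $F$ at $\tb$, there are $c_j\in[0,1]$ with
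\[
\sum_{j:\,\tau_j>a_j^T\tb}a_j+\sum_{j\in\mathcal I}c_ja_j=0 .
\]
Therefore $G=\sum_{j\in\mathcal I}(1-c_j)a_j$.\qed

\subsection{Proof of Theorem \ref{thm:3}}

Under model \eqref{eq:model},
\[
p(x;\beta)e^{-x^T\beta/2}=\{1-p(x;\beta)\}e^{x^T\beta/2}=w(x;\beta)^{1/2}.
\]
Hence $Z(\beta)=2\E\{k(x)w(x;\beta)^{1/2}\}$. Also, $e^{-a^T\beta}\mu(da)$ is $Z(\beta)$ times the law of $z/2$, where $z=\pm x$ with $x\sim\nu$ and an independent fair sign. This law is symmetric and $\E(zz^T)=\Sigma$, so Assumption~\ref{as:2} holds. Moreover,
\begin{equation}\label{eq:cosh}
Z(\beta+\delta)=Z(\beta)\,\E_\nu\cosh(x^T\delta/2)\ge Z(\beta)\big(1+\|\delta\|_\Sigma^2/8\big).
\end{equation}
Thus $b_*=\beta$ and $r=Z(\beta)$. The bound in \eqref{eq:mse} follows from \eqref{eq:main} and \eqref{eq:cosh}.

Put $z_j=2a_j$ and $\tau_j'=\tau_j-a_j^T\beta$. The points $(z_j,\tau_j')$ form a Poisson process whose intensity is $re^{-\tau}d\tau$ times the law of $z$, and
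\begin{equation}\label{eq:centered}
F(\beta+\delta)=\sum_j(\tau_j'-z_j^T\delta/2)_+ .
\end{equation}
So the law of $\tb-\beta$ depends only on $r$ and $\nu$. Changing the sign of every $z_j$ and reversing the coin preserves the joint law of the process and the coin. It also changes the sign of $\tb-\beta$. This proves symmetry, and unbiasedness follows because the mean exists.

Finally, let $k$ be constant. Since $w\le1/4$, we have $r\le k$ and $\E N\le k+d$. For $\psi(\eta)=\log(1+e^\eta)$,
\[
\psi''(\eta+v)\le\frac1{4\cosh\{(\eta+v)/2\}}\le\frac{e^{|v|/2}}{4\cosh(\eta/2)}\le\psi''(\eta)^{1/2}\cosh(v/2).
\]
Integrating twice gives
\[
\psi(\eta+v)-\psi(\eta)-\psi'(\eta)v\le4\psi''(\eta)^{1/2}\{\cosh(v/2)-1\}.
\]
Take $\eta=x^T\beta$ and $v=x^T(b-\beta)$, and average over $x$. The result is $R(b)\le2\{Z(b)-r\}/k$. By \eqref{eq:main}, $\E R(\tb)\le2d/k$.\qed

\subsection{Proof of Theorem \ref{thm:4}}

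\emph{Part (i).} Put $\varepsilon=L^2(d/r)^{1/2}$. If $\varepsilon>1/4$, the claim follows from \eqref{eq:mse}, so let $\varepsilon\le1/4$. By \eqref{eq:identity} and \eqref{eq:cosh}, it suffices to prove
\begin{equation}\label{eq:goal}
\E\min_bF(b)\le r-d/2+13\varepsilon d .
\end{equation}
The minimum is unchanged by a linear change of coordinates, so we may take $\Sigma=I$.

We first record two consequences of Assumption~\ref{as:3}. Let $h(v)=\cosh v-1-v^2/2$. Then $h(v)\ge v^4/24$, and $h(cv)\le c^4h(v)$ for $0\le c\le1$. For $\|\gamma\|=2/L$ the assumption gives $\E h(z^T\gamma)\le e^2-1$. Hence each coordinate of $z$ has fourth moment at most $10L^4$, and
\begin{equation}\label{eq:moments}
\E\|z\|^4\le10L^4d^2,\qquad \E h(z^T\gamma)\le0.4L^4\|\gamma\|^4\quad\text{for }\|\gamma\|\le2/L .
\end{equation}

We bound the minimum by evaluating \eqref{eq:centered} at a linear approximation to the estimator. Let $S=r^{-1}\sum_jz_jI(\tau_j'>0)$, so that $\E S=0$ and $\E(SS^T)=I/r$. Let $\mathcal P$ be the projection onto the ball of radius $\rho=\varepsilon^{1/2}/L^2$ about the origin. Note that $\rho\le2/L$ and $d/(r\rho^2)=\varepsilon$. For $z$ independent of $S$, put
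\[
U=z^T\mathcal P(S),\qquad \Delta=z^T\{\mathcal P(S+z/r)-\mathcal P(S)\}.
\]
A projection onto a convex set is monotone and nonexpansive, so $0\le\Delta\le\|z\|^2/r$. By the Mecke formula,
\[
\E F\{\beta+2\mathcal P(S)\}=r\,\E\int\{\tau-U-\Delta I(\tau>0)\}_+\,e^{-\tau}d\tau .
\]
The integral equals
\[
e^{-U}-\int_0^\Delta e^{-(U+v)_+}dv\le e^{-U}-\Delta+\Delta(|U|+\Delta).
\]
We bound the three terms in turn. By the symmetry of $z$ and \eqref{eq:moments},
\[
r\,\E e^{-U}\le r+r\,\E\|S\|^2\big(1/2+0.4L^4\rho^2\big)=r+d/2+0.4\varepsilon d .
\]
We have $r\Delta=\|z\|^2$ when $\|S\|\le\rho/2$ and $\|z\|\le r\rho/2$. By independence and Markov's inequality,
\[
r\,\E\Delta\ge d-\frac{4d^2}{r\rho^2}-\frac{4\E\|z\|^4}{r^2\rho^2}\ge d-4\varepsilon d-40\varepsilon^3\ge d-6.5\varepsilon d .
\]
Finally, $|U|\le|z^TS|$, so $\E(|U|\mid z)\le\|z\|/r^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:moments},
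\[
r\,\E\{\Delta(|U|+\Delta)\}\le\frac{\E\|z\|^3}{r^{1/2}}+\frac{\E\|z\|^4}{r}\le10^{1/2}\varepsilon d+10\varepsilon^2d\le5.7\varepsilon d .
\]
Adding the three bounds proves \eqref{eq:goal}.

\emph{Part (ii).} Let $M=r\Sigma/4=V^{-1}$. By \eqref{eq:cosh}, $\nabla^2Z(b)\ge M$ for all $b$. The inequality of Brascamp and Lieb (1976, Theorem 4.1) implies that a density proportional to $e^{-H}$, with $\nabla^2H\ge M$ everywhere, has covariance at most $M^{-1}$. Thus the covariance $C(G)$ of \eqref{eq:density} satisfies $C(G)\le V$ for every $G\in\R^d$.

Let $\beta+m(G)$ be the mean of \eqref{eq:density}. Then $m(0)=0$ by symmetry, and the Jacobian of $m$ is $-C(G)$. Hence $\|M^{1/2}m(G)\|\le\|M^{-1/2}G\|$. By Theorem~\ref{thm:2}, the right side is at most $dB/r^{1/2}$. Therefore
\[
\mathrm{Var}(\tb)=\E C(G)+\E\{m(G)m(G)^T\}\le V+\frac{d^2B^2}{r}V .\qed
\]

\subsection{Proof of Theorem \ref{thm:5}}

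Suppose that every draw kept at a point $b$ is a candidate. By Lemma~\ref{lem:1}(i), $F$ then agrees near $b$ with the sum over the candidates. By \eqref{eq:local}, a returned value must equal $\tb$. Conversely, Step~2 returns $\tb$ once the candidates contain the subsample. The subsample is finite, so this happens after finitely many doublings.

Let $\mathcal B=\{b:Z(b)\le r+D_t\}$, which is compact and convex. Let $b^\circ$ minimize $F$ over $\mathcal B$, with the same rule for ties. By \eqref{eq:tail}, $b^\circ=\tb$ with probability at least $1-e^{-t}$.

Adding a draw that is not kept at $b^\circ$ adds to $F$ a nonnegative term that vanishes at $b^\circ$. This leaves $b^\circ$ unchanged. So an added draw can be kept at the new constrained minimizer only if it is kept at the old one. Apply the Mecke formula to the process $\{(\Gamma_j,x_j^*,y_j^*)\}$. The expected number of draws that are kept at $b^\circ$ but are not candidates is then at most
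\[
\sup_{b\in\mathcal B}\E_Q\{\Lambda(b;x,y)-\lambda\Lambda(b_0;x,y)\}_+ .
\]
For $q\ge1$ and $k(x)>0$, omitting the arguments $(x,y)$,
\[
\{\Lambda(b)-\lambda\Lambda(b_0)\}_+\le\Lambda(b)^q\{\lambda\Lambda(b_0)\}^{1-q}=\lambda^{1-q}\Lambda\{b_0+q(b-b_0)\}.
\]
This proves \eqref{eq:screen}.

Under the additional conditions, \eqref{eq:cosh} shows that $\|b-\beta\|_\Sigma\le\sigma/L$ for all $b\in\mathcal B$. The same bound holds for $b_0$. Hence $\|b_0+q(b-b_0)-\beta\|_\Sigma\le2q\sigma/L$. By Assumption~\ref{as:3}, the supremum in \eqref{eq:screen} is at most $r\exp(q^2\sigma^2/2)$. Put $\ell=\log\lambda$ and $q=\ell/\sigma^2\ge2$. The second term of \eqref{eq:screen} is then at most
\[
r\exp\Big\{-\frac{\ell(\ell-2\sigma^2)}{2\sigma^2}\Big\}\le r\exp\Big\{-\frac{(\ell-2\sigma^2)^2}{2\sigma^2}\Big\}\le e^{-t}.\qed
\]

\subsection{Proof of Theorem \ref{thm:6}}

With probability tending to one the full data MLE exists, so Assumptions~\ref{as:1} and \ref{as:2} hold. The function $Z(b)/\kappa$ is an average of the terms
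\[
g(x_i)\,w(x_i;b_0)^{1/2}\exp(-s_ix_i^Tb/2).
\]
On compact sets of $(b,b_0)$, these terms and their derivatives up to order three are bounded by $Ce^{C\|x_i\|}$, which is square integrable. By the uniform law of large numbers, $Z/r_1$ and its first two derivatives converge locally uniformly, in probability, to those of
\[
\frac{\E\big[g(x)w(x;\beta)\cosh\{x^T(b-\beta)/2\}\big]}{\E\{g(x)w(x;\beta)\}} .
\]
The limit has minimum $1$ at $\beta$, with Hessian $\Sigma_g/4$. By convexity, $b_*\to\beta$ and $r/r_1\to1$ in probability.

For each fixed $b_0$, the gradients of the terms at $b=\beta$ have mean zero. As $b_0$ ranges over a compact set, they form a Donsker class, because they are Lipschitz in $b_0$ with a square integrable constant (van der Vaart, 1998, Example 19.7). Hence $\nabla Z(\beta)/r_1=O_P(n^{-1/2})$, and so $b_*-\beta=O_P(n^{-1/2})$. Since also $\mle-\beta=O_P(n^{-1/2})$, we have $r^{1/2}(b_*-\mle)=o_P(1)$.

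By \eqref{eq:main}, $Z(\tb)/r\to1$ in probability. By convexity, $\|\tb-\beta\|\le1$ with probability tending to one. On that event each draw in the subsample satisfies
\[
\Gamma_j\le\Lambda(\beta;x_j^*,y_j^*)\exp(\|x_j^*\|/2).
\]
The sum of $\|x_j^*\|^4$ over all draws satisfying this inequality has conditional mean $O_P(r)$. By Theorem~\ref{thm:2}, therefore, $\|G\|=O_P(r^{1/4})$.

Given the data, the pilot and $\mathcal A$, the vector $r^{1/2}(\tb-b_*)$ has density proportional to $e^{-H_n(u)}$, where
\[
H_n(u)=Z(b_*+r^{-1/2}u)-r+r^{-1/2}G^Tu .
\]
The convex functions $H_n$ vanish at zero and converge locally uniformly, in probability, to $u^T\Sigma_gu/8$. By convexity, with probability tending to one, $H_n(u)\ge\|u\|$ outside a fixed ball. The conditional densities therefore converge in $L_1$, in probability, to the density of $N(0,4\Sigma_g^{-1})$. Averaging over $\mathcal A$ and replacing $b_*$ by $\mle$ completes the proof.\qed

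\subsection{Proof of formula \eqref{eq:bessel}}\label{sec:bessel}

The problem separates over the coordinates, so take $d=1$. The measure $\mu$ puts mass $u/2$ at each of $\pm1/2$, and $Z(b)=u\cosh(b/2)$. By symmetry we may take the smallest minimizer. At that point the slope of $F$ changes from $-1/2$ to $0$.

If the draw on the boundary has $a=1/2$, the other kept draws consist of $j$ of each sign for some $j\ge0$, and $G=1/2$. If it has $a=-1/2$, they consist of $j+1$ positive and $j$ negative draws, and $G=0$. Sum \eqref{eq:law} over $j$, using the power series of $I_0$ and $I_1$. The variable $v=\tb/2$ then has density
\[
\frac u2\,\{I_0(u)e^{-v}+I_1(u)\}\,e^{-u\cosh v}.
\]
Now $\int_{-\infty}^\infty e^{-u\cosh v}\cosh(jv)\,dv=2K_j(u)$ and $K_2=K_0+2K_1/u$. Hence
\[
\E Z(\tb)=u\,\E\cosh v=u^2(I_0K_0+I_1K_1)+uI_0K_1,
\]
which gives \eqref{eq:bessel}. As $u\to0$, $uI_0K_1\to1$ and the other terms vanish. As $u\to\infty$, $I_jK_j=1/(2u)+O(u^{-3})$ and $uI_0K_1\to1/2$. These facts give the two limits.\qed

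\end{document}
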